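# A Short Convergence Proof for an Anchored Algorithm for Pseudomonotone Variational Inequalities and Fixed Points of Lipschitz Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Postolache and Yao proposed an algorithm for finding a point of a Hilbert space that solves a variational inequality and is fixed by a Lipschitz pseudocontraction. The operator of the inequality is pseudomonotone, Lipschitz and weakly sequentially continuous, and a common solution is assumed to exist. We give a short, self-contained proof of their strong convergence theorem under slightly weaker parameter conditions. Two elementary lemmas, each applied to both problems, replace the usual auxiliary results. Pseudomonotonicity is needed only on the feasible set.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\to H$, we write $VI(C,f)$ for the set of points $v\in C$ such that
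$$\langle f(v),x-v\rangle\ge 0\qquad\text{for all }x\in C. \tag{1}$$
We consider operators $f$ that are

1. pseudomonotone on $C$;
2. Lipschitz on $C$;
3. weakly sequentially continuous on $C$.

The classical method for (1) is Korpelevich's extragradient method [2]. Vuong [3] proved its weak convergence for Lipschitz, weakly sequentially continuous, pseudomonotone operators. The delicate step is to show that weak limits of approximate solutions are solutions. The standard argument extracts a subsequence adapted to tolerances $\varepsilon_k\downarrow0$ and moves the test point by $\varepsilon_kf(x_k)/\|f(x_k)\|^2$. It then bounds the denominators from below and invokes Minty's lemma; see [4, Theorem 2.1] and [5, Lemma 3.2]. The moved point may leave $C$, so these two results assume pseudomonotonicity on all of $H$.

Our second problem is to find a fixed point of a Lipschitz pseudocontraction $T:C\to C$, for which the basic scheme is due to Ishikawa [6]. Yao, Postolache and Yao [1] combined a projection step with line search, an Ishikawa step, and Halpern's anchoring [7] at a point $u\in C$. Their Theorem 1 states that, for suitable parameters, the iterates converge strongly to the common solution nearest to $u$, provided a common solution exists. Their proof uses the perturbation argument above. It also quotes Minty's lemma, an estimate for the Ishikawa step, the demiclosedness principle and convexity of the fixed point set for pseudocontractions, and a lemma on real sequences.

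The purpose of this note is to prove that theorem directly from basic Hilbert space facts. We treat the fixed point problem as the variational inequality for $I-T$. One inequality (Lemma 1) then controls both the projection step and the Ishikawa step. One limit argument (Lemma 2) identifies weak limits for both problems. It is the main simplification: a single fixed point of a line segment in $C$ takes the place of the perturbed test points. The anchoring step is handled with the norm identity used by Khatibzadeh and Mohebbi [8, Theorem 2.3], but without the subsequence lemma [9] on which their proof depends. Remarks 3 and 4 give further credits and comparisons.

## 2. Preliminaries

An operator $g:C\to H$ is *monotone* if $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* if
$$\langle g(y),x-y\rangle\ge0\ \Longrightarrow\ \langle g(x),x-y\rangle\ge0\qquad(x,y\in C). \tag{2}$$
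Monotone operators are pseudomonotone. We write $\rightharpoonup$ for weak convergence, and call $g$ *weakly sequentially continuous* if $v_k\rightharpoonup v$ in $C$ implies $g(v_k)\rightharpoonup g(v)$.

For $T:C\to C$, put $A=I-T$. The operator $T$ is *pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\|Ax-Ay\|^2\qquad(x,y\in C).$$
Expanding the left side shows that this means exactly that $A$ is monotone. Moreover,
$$\operatorname{Fix}(T)=VI(C,A), \tag{3}$$
because $\langle Av,Tv-v\rangle=-\|Av\|^2$ and $Tv\in C$.

The metric projection $P_C$ is nonexpansive, and for $y\in C$,
$$y=P_C[z]\iff\langle z-y,x-y\rangle\le0\quad\text{for all }x\in C. \tag{4}$$
We use three other textbook facts. Bounded sequences have weakly convergent subsequences, $C$ is weakly closed, and the norm is weakly lower semicontinuous.

**Lemma 1.** *Let $g:C\to H$ be pseudomonotone and $p\in VI(C,g)$. For $x\in C$ and $\lambda,\beta\ge0$, put*
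$$y=P_C[x-\lambda g(x)],\qquad d=x-y+\beta g(y).$$
*Then $\langle d,x-p\rangle\ge\langle d-\lambda g(x),x-y\rangle$.*

**Proof.** The left side minus the right side equals
$$\langle x-\lambda g(x)-y,\,y-p\rangle+\lambda\langle g(x),x-p\rangle+\beta\langle g(y),y-p\rangle .$$
The first term is nonnegative by (4), and the other two by (2). ∎

**Lemma 2.** *Let $g:C\to H$ be continuous, and either (a) monotone or (b) pseudomonotone and weakly sequentially continuous. Suppose that $v_k\in C$, $v_k\rightharpoonup v$, and*
$$\liminf_{k\to\infty}\,\langle g(v_k),x-v_k\rangle\ge0\qquad\text{for all }x\in C. \tag{5}$$
*Then $v\in VI(C,g)$.*

**Proof.** We have $v\in C$. Suppose that $\langle g(v),x-v\rangle<0$ for some $x\in C$. By continuity, there is $t\in(0,1)$ such that $w=v+t(x-v)\in C$ satisfies $\langle g(w),x-v\rangle<0$. Then
$$\langle g(w),w-v_k\rangle\longrightarrow t\langle g(w),x-v\rangle<0 .$$
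In case (a), $\langle g(v_k),w-v_k\rangle\le\langle g(w),w-v_k\rangle$, so (5) fails at $w$.

In case (b), the contrapositive of (2) gives $\langle g(v_k),w-v_k\rangle<0$ for large $k$. For these $k$,
$$\langle g(v_k),x-v_k\rangle<\langle g(v_k),x-w\rangle\longrightarrow(1-t)\langle g(v),x-v\rangle<0,$$
so (5) fails at $x$. ∎

## 3. Main Results

The following assumptions hold throughout this section:

- $f:C\to H$ is pseudomonotone, $\kappa$-Lipschitz with $\kappa>0$, and weakly sequentially continuous;
- $T:C\to C$ is an $L$-Lipschitz pseudocontraction, and $A=I-T$;
- $\Lambda:=VI(C,f)\cap\operatorname{Fix}(T)$ is nonempty.

**Algorithm 1** ([1]). Choose $u,x_0\in C$, constants $\gamma,\mu,\theta\in(0,1)$ and $\tau\in(0,2)$, and sequences $\{\alpha_n\},\{\sigma_n\},\{\delta_n\}$ in $(0,1)$. Given $x_n\in C$, proceed as follows.

*Step 1.* Let $\lambda_n$ be the first of the numbers $\mu,\mu\gamma,\mu\gamma^2,\dots$ for which $y_n=P_C[x_n-\lambda_nf(x_n)]$ satisfies
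$$\lambda_n\|f(x_n)-f(y_n)\|\le\theta\|x_n-y_n\|. \tag{6}$$
Put $d_n=x_n-y_n+\lambda_nf(y_n)$.

*Step 2.* If $y_n\ne x_n$, put
$$\rho_n=\frac{(1-\theta)\|x_n-y_n\|^2}{\|d_n\|},\qquad u_n=P_C\Big[x_n-\tau\rho_n\frac{d_n}{\|d_n\|}\Big].$$
If $y_n=x_n$, put $\rho_n=0$ and $u_n=x_n$.

*Step 3.* Put
$$z_n=(1-\sigma_n)u_n+\sigma_nT[(1-\delta_n)u_n+\delta_nTu_n],\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)z_n .$$

The conditions on the parameters are:

**(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**(C2)** $0<\underline\sigma\le\sigma_n\le\delta_n\le\bar\delta<\dfrac1{\sqrt{1+L^2}+1}$ for all $n$.

**Remark 1.** By (4), for any $\lambda>0$ the equation $x=P_C[x-\lambda f(x)]$ is equivalent to $x\in VI(C,f)$. Hence $y_n=x_n$ exactly when $x_n=P_C[x_n-f(x_n)]$. The two alternatives in Step 2 are therefore Cases 1 and 2 of [1, Algorithm 1], where $\lambda_n$ is written $\mu\gamma^{m(x_n)}$.

**Remark 2.** Every trial step of size at most $\theta/\kappa$ satisfies (6). So the line search terminates, and $\min\{\mu,\gamma\theta/\kappa\}\le\lambda_n\le\mu$.

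**Proposition 1.** *Assume (C2). Then Algorithm 1 is well defined, and there is $c>0$ such that, for all $p\in\Lambda$ and all $n$,*
$$\|z_n-p\|^2\le\|x_n-p\|^2-D_n,\qquad\text{where }D_n=c\,\big(\rho_n^2+\|Au_n\|^2\big). \tag{7}$$
*Moreover,*
$$(1-\theta)\|x_n-y_n\|^2=\rho_n\|d_n\|,\qquad\|u_n-x_n\|\le\tau\rho_n,\qquad\|z_n-u_n\|\le2\|Au_n\|. \tag{8}$$

**Proof.** Let $x_n\in C$. Lemma 1 with $g=f$, $x=x_n$ and $\lambda=\beta=\lambda_n$, together with (6), gives
$$\langle d_n,x_n-p\rangle\ge\|x_n-y_n\|^2-\lambda_n\langle f(x_n)-f(y_n),x_n-y_n\rangle\ge(1-\theta)\|x_n-y_n\|^2 .$$
If $y_n\ne x_n$, it follows that $d_n\ne0$ and $\langle d_n/\|d_n\|,x_n-p\rangle\ge\rho_n$. Thus $u_n,z_n,x_{n+1}$ are always well-defined points of $C$. Since $P_C$ is nonexpansive, $\|u_n-x_n\|\le\tau\rho_n$ and
$$\|u_n-p\|^2\le\|x_n-p\|^2-\tau(2-\tau)\rho_n^2. \tag{9}$$
Both estimates are trivial if $y_n=x_n$. The equality in (8) holds by the definition of $\rho_n$.

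Next put
$$a=Au_n,\qquad w=u_n-\delta_na\in C,\qquad e=u_n-w+Aw=u_n-Tw,$$
so that $z_n=u_n-\sigma_ne$. The bound on $\bar\delta$ in (C2) says that $b:=1-2\bar\delta-L^2\bar\delta^2>0$. In particular,
$$\|e-a\|=\|Tu_n-Tw\|\le L\bar\delta\|a\|\le\|a\|,$$
which gives the last estimate in (8). Apply Lemma 1 with $g=A$, $x=u_n$, $\lambda=\delta_n$ and $\beta=1$. Then $y=w$ and $d=e$, so
$$\begin{aligned}2\langle e,u_n-p\rangle&\ge2\delta_n\langle e-\delta_na,a\rangle\\&=\delta_n\big(\|e\|^2+(1-2\delta_n)\|a\|^2-\|e-a\|^2\big)\\&\ge\sigma_n\big(\|e\|^2+b\|a\|^2\big).\end{aligned}$$
Therefore
$$\|z_n-p\|^2=\|u_n-p\|^2-2\sigma_n\langle e,u_n-p\rangle+\sigma_n^2\|e\|^2\le\|u_n-p\|^2-b\underline\sigma^2\|a\|^2 .$$
Together with (9), this proves (7) with $c=\min\{\tau(2-\tau),b\underline\sigma^2\}$. ∎

**Theorem 1.** *Under the assumptions of this section, (C1) and (C2), the set $\Lambda$ has a unique point $P_\Lambda(u)$ nearest to $u$, and the sequence $\{x_n\}$ of Algorithm 1 converges strongly to it.*

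**Proof.** *Step 1: choice of the limit and boundedness.* A sequence of solutions satisfies (5). By (3) and Lemma 2, $\Lambda$ is therefore weakly sequentially closed. So it has a point nearest to $u$, namely any weak cluster point of a minimizing sequence. Let $p$ be any nearest point. We show that $x_n\to p$, which also proves uniqueness.

By (7),
$$\|x_{n+1}-p\|\le\alpha_n\|u-p\|+(1-\alpha_n)\|x_n-p\|,$$
so $\|x_n-p\|\le\max\{\|u-p\|,\|x_0-p\|\}$ for all $n$. Since $f$ and $P_C$ are Lipschitz, $\{f(x_n)\}$, $\{y_n\}$ and $\{d_n\}$ are bounded too.

*Step 2: the recursion.* Write $s_n=\|x_n-p\|^2$ and fix $\varepsilon>0$. We claim that
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon\qquad\text{for all large }n. \tag{10}$$
Put $q_n=\|u-p\|^2-(1-\alpha_n)\|u-z_n\|^2$. Expanding the square and using (7), we get
$$s_{n+1}=(1-\alpha_n)\|z_n-p\|^2+\alpha_nq_n\le(1-\alpha_n)(s_n-D_n)+\alpha_nq_n .$$
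Suppose that the inequality in (10) fails on an infinite set $J$. Then
$$0\le(1-\alpha_n)D_n<\alpha_n(q_n-\varepsilon)\le\alpha_n\|u-p\|^2\qquad(n\in J).$$
Thus $q_n>\varepsilon$ on $J$, and $D_n\to0$ along $J$. All limits in the rest of this step are taken along $J$. After shrinking $J$, we may assume that $x_n\rightharpoonup v$.

Since $\rho_n\to0$ and $Au_n\to0$, (8) gives $x_n-y_n\to0$, $u_n\rightharpoonup v$ and $z_n\rightharpoonup v$. For each $x\in C$ we have $\langle Au_n,x-u_n\rangle\to0$. Also, by (4) and Remark 2,
$$\langle f(x_n),x-x_n\rangle\ge\big\langle x_n-y_n,\ \lambda_n^{-1}(x-y_n)-f(x_n)\big\rangle\longrightarrow0 .$$
Lemma 2, applied to $A$ along $\{u_n\}$ and to $f$ along $\{x_n\}$, yields $v\in\Lambda$. Hence
$$\liminf\|u-z_n\|\ge\|u-v\|\ge\|u-p\|.$$
So $\limsup q_n\le0$, contradicting $q_n>\varepsilon$. This proves (10).

*Step 3: convergence.* If (10) holds for $n\ge N$, then by (C1),
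$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)\longrightarrow0 .$$
Thus $\limsup s_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. ∎

**Remark 3.** Theorem 1 contains [1, Theorem 1], which assumes in addition that $f$ is pseudomonotone on $H$, that $L\ge1$, and that $\sigma_n<\bar\sigma<\delta_n$ for some constant $\bar\sigma$. The proof in [1] uses $\liminf\sigma_n(\delta_n-\sigma_n)>0$, which these strict inequalities do not guarantee. Keeping the term $\|Au_n\|^2$ in (7) makes such a gap unnecessary. The proof above also allows the two cases of the algorithm to alternate arbitrarily.

**Remark 4.** Several ingredients are classical. Adding a projection inequality to inequalities given by monotonicity, as in Lemma 1, is the basic device of projection and contraction methods [10]. The case $\beta=\lambda$ and estimate (9) appear in [1]. The quantity $1-2\delta-L^2\delta^2$ comes from Ishikawa's estimate [6], which we recover from the case $\beta=1$. Testing on a segment is Minty's idea [11,12], and Lemma 2(a) is standard. For Lipschitz operators that are pseudomonotone on $H$, the conclusion of Lemma 2(b) is known [3–5]. Step 3 is the usual ending of a Halpern argument.

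The shortest earlier route that we know would combine the general Halpern theorem [8, Theorem 2.3] with the perturbation argument of [3–5]. It would still need the subsequence lemma [9], Minty's lemma, Ishikawa's estimate, the demiclosedness principle and the convexity of $\Lambda$. Here Lemma 1 supplies both descent estimates, and Lemma 2 replaces the perturbation argument, Minty's lemma and demiclosedness. Step 2 needs neither a subsequence lemma nor convexity of $\Lambda$.

The two corollaries of [1] follow at once.

**Corollary 1.** *Let $f$ be as above with $VI(C,f)\ne\emptyset$, and assume (C1). Compute $u_n$ by Steps 1 and 2 of Algorithm 1, and put $x_{n+1}=\alpha_nu+(1-\alpha_n)u_n$. Then $x_n\to P_{VI(C,f)}(u)$.*

**Proof.** Take $T=I$, $L=1$ and $\sigma_n=\delta_n=1/4$ in Theorem 1. ∎

**Corollary 2.** *Let $T$ be as above with $\operatorname{Fix}(T)\ne\emptyset$, and assume (C1) and (C2). Compute $x_{n+1}$ by Step 3 of Algorithm 1 with $u_n=x_n$. Then $x_n\to P_{\operatorname{Fix}(T)}(u)$.*

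**Proof.** Take $f=0$ in Theorem 1. ∎

## 4. Applications

We also recover [1, Theorem 2]. For $\eta\in(0,1)$, an operator $T:C\to C$ is *$\eta$-strictly pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\eta\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

**Theorem 2.** *Let $f:C\to H$ be pseudomonotone, Lipschitz and weakly sequentially continuous. Let $T:C\to C$ be $\eta$-strictly pseudocontractive, and suppose that $\Lambda=VI(C,f)\cap\operatorname{Fix}(T)\ne\emptyset$. If (C1) and (C2) hold with $L=(1+\eta)/(1-\eta)$, then the sequence of Algorithm 1 converges strongly to $P_\Lambda(u)$.*

**Proof.** Clearly $T$ is pseudocontractive. For $x\ne y$, put $r=\|x-y\|$ and $s=\|Tx-Ty\|$. Then $s^2-r^2\le\eta(s+r)^2$, and dividing by $s+r$ gives the well-known bound $s\le Lr$. So Theorem 1 applies. ∎
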